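# Noise-Free GP-UCB Attains Instance-Optimal Matérn Regret and the Exact Squared Exponential Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a function in a reproducing kernel Hilbert space (RKHS) from exact evaluations. The worst-case regret of the Gaussian process upper confidence bound algorithm (GP-UCB) is now known for Matérn kernels, but it can greatly overstate the regret on a given objective. We bound the cumulative regret on each objective by an explicit sum of covering numbers of its near-optimal sets. We then prove a matching local minimax lower bound at every objective and every horizon. The two bounds agree up to a constant for non-integer smoothness on semialgebraic domains, and up to one logarithm in general. For the squared exponential kernel on a cube, we show that the minimax simple regret is $\exp\big(-\frac{(d!)^{1/d}}{2d}T^{1/d}\ln T+O(T^{1/d})\big)$, and that GP-UCB attains this exponent, including its leading constant.

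## 1 Introduction

In the noise-free Gaussian process (GP) bandit problem, a learner maximizes an unknown function of $d$ variables by querying its exact values. Iwazaki [2025] showed that GP-UCB is nearly optimal for this problem. For Matérn smoothness $\nu>1/2$, the cumulative regret bounds in that paper are $\tilde O(T^{1-\nu/d})$, $O(\ln^2T)$ and $O(1)$ for $\nu<d$, $\nu=d$ and $\nu>d$, respectively. The logarithms have since been removed, by estimates of Vazquez and Petit [2026] for $\nu<d$ and by Liu [2027] for $\nu=d$ on a cube.

Two questions remain. First, the worst case comes from nearly flat objectives, so a minimax bound does not say whether GP-UCB explores too much on other objectives. Second, for the squared exponential (SE) kernel, the simple regret is known only up to a constant in the exponent, which leaves a superpolynomial gap.

**Contributions.**

- For Matérn kernels, we bound the regret of GP-UCB by an instance complexity $\Psi_T(f)$ (Theorem 1). This theorem contains the optimal worst-case rates on every compact domain. For example, it also gives bounded cumulative regret and exponentially small simple regret in every dimension when $\nu\ge2$ and the maxima are nondegenerate (Corollary 4).
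- We prove that $\Psi_T(f)$ is the local minimax regret at every $f$, with no regularity condition on the level sets (Theorem 2). The match is up to constants for all half-integer Matérn kernels on cubes, balls, spheres and polytopes.
- For the SE kernel, we find the leading constant in the exponent of the minimax simple regret, allowing randomized algorithms, and show that GP-UCB attains it (Theorem 3).

**Related works.** GP-UCB is due to Srinivas et al. [2010], and its noise-free form to Lyu et al. [2019]. Bull [2011] proved the Matérn lower bound. Vazquez and Petit [2026] bound the ranked posterior standard deviations of arbitrary query sequences through Kolmogorov widths. To our knowledge, the order $T^{1/d}\ln T$ of the SE exponent is also theirs, for expected improvement and without matching constants.

The closest upper bound analysis is that of Liu [2027], who counts GP-UCB queries in dyadic cubes at $\nu=d$. That count suggests another route to Theorem 1. Our counting lemma differs in holding for arbitrary sequences. We use two devices found in Liu's proof: comparing scores at a later query point (Lemma 7), and subcubes of bounded overlap (Appendix A.1).

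Covering numbers of near-optimal sets are classical in Lipschitz optimization [Munos, 2011], where Bachoc et al. [2021] obtained instance-wise bounds for certified algorithms. For noisy observations, instance-dependent or localized rates appear in Wang et al. [2018], Shekhar and Javidi [2022] and Zheng et al. [2026]. We know of no earlier constant-factor characterization at every objective for noise-free kernel bandits.

*Table 1: Cumulative regret of GP-UCB for Matérn kernels. All rows give $O(1)$ for $\nu>d$.*

| Analysis | Worst case, $\nu<d$ | Worst case, $\nu=d$ | Nondegenerate maxima, $2\le\nu<d$ | General $f$ |
|---|---|---|---|---|
| Iwazaki | $\tilde O(T^{1-\nu/d})$ | $O(\ln^2T)$ | $\tilde O(T^{1-\nu/d})$ | N/A |
| Vazquez–Petit; Liu | $O(T^{1-\nu/d})$ | $O(1)$ on a cube | $O(T^{1-\nu/d})$ | N/A |
| **This paper** | $O(T^{1-\nu/d})$ | $O(1)$ | $O(1)$ | $O(\Psi_T(f))$, with lower bound |

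*Table 2: Simple regret for the SE kernel, where $c_d=(d!)^{1/d}/(2d)$.*

| Analysis | $\ln(1/r_T)$ |
|---|---|
| Iwazaki (GP-UCB) | $\Omega(T^{1/(d+1)})$ |
| Vazquez–Petit (expected improvement) | $\Omega(T^{1/d}\ln T)$ |
| **This paper** (GP-UCB and minimax lower bound) | $c_dT^{1/d}\ln T+O(T^{1/d})$ |

## 2 Preliminaries

**Noise-free GP bandit problem.** The domain $\mathcal X\subset\mathbb R^d$ is nonempty and compact. After a translation and a change of lengthscale, we may assume $\mathcal X\subset[0,1)^d$. Write $\Delta_f(x)=\max_{\mathcal X}f-f(x)$. An algorithm queries $x_1,\dots,x_T$, observes each $f(x_t)$, and recommends $\hat x_T\in\mathcal X$. Its cumulative and simple regrets are
$$R_T(f)=\sum_{t=1}^T\Delta_f(x_t),\qquad r_T(f)=\Delta_f(\hat x_T).$$

**Assumption 1.** The objective belongs to the RKHS $\mathcal H_k$ of a known continuous kernel with $k(x,x)\le1$, and $\|f\|_k\le B$ for a known $B>0$.

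**Gaussian process model and GP-UCB.** Let $k_x=k(x,\cdot)$ and $X_t=(x_1,\dots,x_t)$. The posterior mean $\mu_t$ is the orthogonal projection of $f$ onto $\mathrm{span}\{k_{x_1},\dots,k_{x_t}\}$. The posterior standard deviation $\sigma(x;X_t)$ is the distance from $k_x$ to this span. Hence
$$|f(x)-\mu_t(x)|\le\|f-\mu_t\|_k\,\sigma(x;X_t)\le B\sigma(x;X_t).\tag{1}$$
GP-UCB chooses any
$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+B\sigma(x;X_{t-1})$$
and recommends its best query. Put $\sigma_t=\sigma(x_t;X_{t-1})$. By (1), the score of $x_t$ lies between $\max f$ and $f(x_t)+2B\sigma_t$, so
$$\Delta_f(x_t)\le2B\sigma_t.\tag{2}$$

**Kernel functions.** The SE kernel is $k(x,y)=\exp(-\|x-y\|_2^2/2\ell^2)$. The Matérn kernel with smoothness $\nu>0$ has spectral density proportional to $(2\nu/\ell^2+\|\cdot\|_2^2)^{-\nu-d/2}$. Its RKHS on $\mathbb R^d$ is $H^{\nu+d/2}$, with an equivalent norm. The RKHS on $\mathcal X$ consists of the restrictions, with the minimal extension norm.

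Let $\mathcal D_j$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. Let $\mathcal P$ be the polynomials of degree less than $\nu+d/2$, and put $D=\dim\mathcal P$. We use two standard Matérn estimates.

- **(S1)** For $h\in\mathcal H_k$ and $j\ge0$, there are $p_Q\in\mathcal P$ such that
$$\sum_{Q\in\mathcal D_j}\ \sup_{\overline Q\cap\mathcal X}|h-p_Q|^2\le C_a^2\,4^{-j\nu}\|h\|_k^2.$$
This follows from the Bramble–Hilbert lemma of real order [Dupont and Scott, 1980], Sobolev embedding and scaling; see also Liu [2027, Lemma 4]. Since $\mathcal P$ contains the constants, it also holds for $\Delta_f$, with $B$ in place of $\|h\|_k$.
- **(S2)** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ with $\psi(0)=1$. Then $\psi_{x,\rho}=\psi((\cdot-x)/\rho)$ satisfies $\|\psi_{x,\rho}\|_k\le C_b\rho^{-\nu}$ for $0<\rho\le1$, by scaling the Fourier transform.

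**Instance complexity.** Let $n_j(A)$ be the number of cubes of $\mathcal D_j$ that meet $A$. Define
$$u_j=2B\,2^{-j\nu},\qquad E_j(f)=\{x\in\mathcal X:\Delta_f(x)\le u_j\},\qquad N_j(f)=n_j(E_j(f)),$$
$$\Psi_T(f)=B\sum_{j\ge0}2^{-j\nu}\min\{T,N_j(f)\}.$$
Note that $E_0(f)=\mathcal X$, $1\le N_j(f)\le2^{jd}$ and $\Psi_T(f)\ge B$.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. Constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on $d$ and the kernel.

## 3 Sharp Regret Bounds for Noise-Free GP-UCB

**Theorem 1 (Instance-dependent upper bound).** *Let $k$ be a Matérn kernel with $\nu>0$, and let $\mathcal X$ be any compact domain. Under Assumption 1, every run of GP-UCB satisfies the following for all $T$:*

- *$R_T(f)\le C\,\Psi_T(f)$.*
- *$r_T(f)\le u_J$ for every $J\ge1$ with $T>C\sum_{j<J}N_j(f)$.*
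- *If $\nu=d$, then also $R_T(f)\le CB$.*

An algorithm that always queries a maximizer of one particular $f$ has no regret on $f$. A lower bound at $f$ must therefore involve alternatives. We allow only alternatives that are close to $f$ and, up to a constant, no more complex than $f$. For $\eta\in(0,1]$ and $C_0\ge1$, define
$$\mathcal G(f)=\{g:\ \|g\|_k\le B,\ \ \|g-f\|_k\le\eta B,\ \ \Psi_{T'}(g)\le C_0\Psi_{T'}(f)\text{ for all }T'\},$$
$$R_T^*(f)=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal G(f)}\mathbb E\,R_T(g).$$
The infimum includes randomized algorithms that know $f$, $\eta$ and $T$.

**Theorem 2 (Lower bound at every objective).** *Let $k$ be a Matérn kernel and fix $\eta\in(0,1]$. There are $C_0,c>0$, depending only on $k$, $\mathcal X$ and $\eta$, such that the following hold for every $f$ with $\|f\|_k\le B$ and every $T$:*

*(a) If $\mathcal X$ is semialgebraic and $\nu\notin\{1,\dots,d\}$, then $B+R_T^*(f)\ge c\,\Psi_T(f)$.*

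*(b) For every compact $\mathcal X$ and every $\nu>0$, we have $B+R_T^*(f)\ge c\,\Psi_T(f)/\ln(eT)$.*

In case (a), the two theorems give
$$B+\sup_{g\in\mathcal G(f)}R_T^{\text{GP-UCB}}(g)\ \asymp\ B+R_T^*(f)\ \asymp\ \Psi_T(f),$$
uniformly in $f$ and $T$. Thus GP-UCB competes with an algorithm designed for $\mathcal G(f)$, for all $f$ at once.

**Theorem 3 (Exact exponent for the SE kernel).** *Let $k$ be the SE kernel and $c_d=(d!)^{1/d}/(2d)$.*

*(a) Let $\mathcal X$ be compact and $\|f\|_k\le(1-\eta)B$ with $\eta\in(0,1]$. Then GP-UCB satisfies, for all $T$,*
$$r_T(f)\le B\exp\big(-c_dT^{1/d}\ln T+CT^{1/d}+\ln T\,\ln(1/\eta)\big).\tag{3}$$

*(b) If only $\|f\|_k\le B$, then (3) holds with $\eta=y^2/(2B^2)$, where $y$ is the first nonzero observation ($\eta=1$ if there is none). Moreover, uniformly over this ball,*
$$r_T(f)\le B\exp\big(-\tfrac d{d+1}c_dT^{1/d}\ln T+CT^{1/d}\big).$$

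*(c) Let $\mathcal X$ be a cube. For all sufficiently large $T$, every randomized algorithm satisfies*
$$\sup_{\|f\|_k\le B}\mathbb E\,r_T(f)\ge B\exp\big(-c_dT^{1/d}\ln T-CT^{1/d}\big),$$
*where $C$ may also depend on the cube.*

So GP-UCB attains the constant $c_d$ asymptotically along every run. With multiplier $2B$, or any fixed multiple of $B$ larger than $B$, it does so uniformly over the ball of radius $B$.

**Corollary 4 (Explicit Matérn rates).** *Suppose $N_j(f)\le A2^{jd_*}$ for all $j$, where $d_*\ge0$. With constants that also depend on $A$, $d_*$ and $B$, GP-UCB satisfies*
$$R_T=\begin{cases}O(T^{1-\nu/d_*})&d_*>\nu,\\O(\ln T)&d_*=\nu,\\O(1)&d_*<\nu,\end{cases}\qquad r_T=\begin{cases}O(T^{-\nu/d_*})&d_*>0,\\O(e^{-cT})&d_*=0.\end{cases}$$
*One can always take $A=1$ and $d_*=d$. Suppose the maxima are nondegenerate, meaning that the set $X^*$ of maximizers is finite and $\Delta_f\ge a\,\mathrm{dist}(\cdot,X^*)^2$ for some $a>0$. Then one can take $d_*=d\max\{0,1-\nu/2\}$.*

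**Proof sketch.** Each theorem rests on one lemma. The first counts queries with large uncertainty by the size of the dyadic tree they occupy. By (2), the tree occupied by GP-UCB consists of cubes that meet the sets $E_j$.

**Lemma 5 (Tree count).** *Let $k$ be a Matérn kernel, let $x_1,\dots,x_T\in\mathcal X$ be arbitrary, and let $I\subset\{1,\dots,T\}$. For each $t\in I$, let $j_t\ge0$ be an integer with $\sigma_t\ge2^{-(j_t+1)\nu}$. Put*
$$\mathcal T=\bigcup_{t\in I}\ \bigcup_{0\le j\le j_t}\{Q\in\mathcal D_j:x_t\in Q\}.$$
*Then $|I|\le C|\mathcal T|$.*

Hiding a peak at one scale gives a lower bound by a single term of $\Psi_T$. Recovering the whole sum is harder, because an algorithm might cover $E_j$ using cheap points from a much smaller level set. The second lemma shows that such points can cover only a small part of the total.

**Lemma 6 (Three-scale inequality).** *Let $k$ be a Matérn kernel and $\mathcal X$ be semialgebraic. There is $C_1=C_1(k,\mathcal X)$ such that, for all $\|f\|_k\le B$ and all integers $\kappa\ge0$ and $j\ge m\ge1$,*
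$$n_j(E_{j+m+1})\le C_1\big[2^{m\kappa}N_{j-m}+2^{-m(\kappa+1)}N_{j+m}+2^{m(4\nu+d)}\big].$$

The third lemma compares simple regret with the Kolmogorov width
$$w_n=\inf_{\dim V\le n}\ \sup_{x\in\mathcal X}\mathrm{dist}(k_x,V),$$
where $V$ ranges over subspaces of $\mathcal H_k$. It allows $n=(1-o(1))T$, which preserves the constant in the exponent.

**Lemma 7 (Width bound for GP-UCB).** *Let $k$ be any kernel as in Assumption 1, and let $\eta$ be as in Theorem 3(a) or (b). For $0\le n<T$, GP-UCB satisfies*
$$r_T(f)\le2B\sqrt T\,(4T/\eta)^{n/(T-n)}\,w_n.$$

Appendix A derives the theorems from these lemmas.

**Relation to existing results.** Take $\nu=3/2$, a cube, and a smooth $f$ with a unique maximizer, which is interior and has nonsingular Hessian. For large $j$, the set $E_j$ lies between two balls with radii of order $2^{-3j/4}$, so $N_j\asymp2^{jd/4}$. Hence $B+R_T^*(f)$ is $\Theta(1)$ for $d\le5$, $\Theta(\ln T)$ for $d=6$, and $\Theta(T^{1-6/d})$ for $d\ge7$. A logarithmic regime, which Liu [2027] excluded in the worst case, therefore does occur locally. Separately, Theorem 3(c) shows that the SE rate $\sqrt T\exp(-CT^{2/d})$ conjectured by Iwazaki [2025] is unattainable, even with randomization.

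**Generality of the lemmas.** Lemma 5 does not involve the selection rule. Theorem 1 thus applies to every algorithm that satisfies (2) and recommends its best query. Lemma 7 uses the selection rule but no special property of the kernel.

### 3.1 Proofs of Lemmas 5–7

**Proof of Lemma 5.** We compute one Gram determinant in two orders. The second order comes from a tournament on the dyadic tree. It uses barycentric spanners [Awerbuch and Kleinberg, 2004], in the spirit of tournament pivoting [Grigori et al., 2011].

Put $\Lambda=\max\{1,(D+1)C_a\}$ and $a=2+\lceil\nu^{-1}\log_2\Lambda\rceil$. We define entrants $I_Q\subset I$ and survivors $S_Q\subset I_Q$ for each dyadic cube, working from fine levels to coarse ones. Both sets are empty at levels greater than $\max_tj_t+a$. For $Q\in\mathcal D_j$, let
$$I_Q=\{t\in I:x_t\in Q,\ j_t+a=j\}\ \cup\bigcup_{Q'\text{ child of }Q}S_{Q'}.$$

Let $v_t$ be evaluation at $x_t$, viewed as a functional on $\mathcal P$. Among $\{v_t:t\in I_Q\}$, choose a basis of their span with maximal absolute determinant, and let $S_Q$ be its index set. Then $|S_Q|\le D$. By Cramer's rule, each $t\in I_Q$ has $v_t=\sum_{s\in S_Q}\lambda_sv_s$ with $|\lambda_s|\le1$.

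The functional $h\mapsto h(x_t)-\sum_s\lambda_sh(x_s)$ annihilates $\mathcal P$. By (S1), its norm on $\mathcal H_k$ is at most $\Lambda2^{-j\nu}$. Therefore
$$\sigma\big(x_t;(x_s)_{s\in S_Q}\big)\le\Lambda2^{-j\nu}\qquad(t\in I_Q).\tag{4}$$

Let $e_t$ be the level at which $t$ enters a cube and fails to survive. Set $e_t=-1$ if $t$ survives at the root. For any ordering of $I$, the square root of $\det[k(x_s,x_t)]_{s,t\in I}$ is the product of the successive posterior standard deviations.

- In chronological order, the factor for $t$ is at least $\sigma_t$, because we condition on a subset of $X_{t-1}$.
- In order of nondecreasing $e_t$, the factor for $t$ is at most $\Lambda2^{-e_t\nu}$. Indeed, the survivors of the cube that eliminates $t$ all precede $t$, so (4) applies. When $e_t=-1$, we use $k(x_t,x_t)\le1$.

Thus $\prod_{t\in I}2^{-(j_t+1)\nu}\le\prod_{t\in I}\Lambda2^{-e_t\nu}$, which gives $\sum_{t\in I}(e_t-j_t)\le(a-1)|I|$. Index $t$ survives in exactly $j_t+a-e_t$ cubes, so
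$$|I|\le\sum_{t\in I}(j_t+a-e_t)=\sum_Q|S_Q|.$$
A cube with a survivor belongs to $\mathcal T$ or lies at most $a$ generations below a cube of $\mathcal T$. The last sum is therefore at most $D(a+1)2^{ad}|\mathcal T|$. ∎

**Proof of Lemma 6.** Put $\delta=(u_{j+m}-u_{j+m+1})/2$ and apply (S1) to $\Delta_f$ at level $j-m$. The approximation error exceeds $\delta$ on at most $C2^{4m\nu}$ cubes. These contain at most $C2^{m(4\nu+d)}$ cubes of level $j$, which accounts for the last term.

At most $N_{j-m}$ of the other cubes $Q\in\mathcal D_{j-m}$ meet $E_{j+m+1}$. For each of them, define the compact set
$$A_Q=\{x\in\mathcal X\cap\overline Q:p_Q(x)\le u_{j+m+1}+\delta\}.$$
Then $E_{j+m+1}\cap Q\subset A_Q\subset E_{j+m}\cap\overline Q$. In particular, $\sum_Qn_{j+m}(A_Q)\le2^dN_{j+m}$. It remains to prove
$$n_j(A_Q)\le C\big[2^{m\kappa}+2^{-m(\kappa+1)}n_{j+m}(A_Q)\big],\tag{5}$$
with $C$ depending on $k$ and $\mathcal X$. We use a coordinate form of the Vitushkin–Ivanov covering argument [Yomdin and Comte, 2004].

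Consider a translate of the grid of mesh $2^{-j}$. For $H\subset\{1,\dots,d\}$, an *$H$-flat* is an affine subspace obtained by fixing the coordinates in $H$ at grid values. The Oleinik–Petrovskii–Thom–Milnor theorem bounds the number of connected components of a semialgebraic set in terms of $d$ and the number and degrees of its defining polynomials [Basu et al., 2006, Chapter 7]. Hence $A_Q\cap P$ has at most $C$ components for every flat $P$.

For each closed grid cell that meets $A_Q$, choose a face $F$ of least dimension that meets $A_Q$. The cell itself counts as a face. Let $P$ be the flat spanned by $F$. Since $A_Q$ misses the relative boundary of $F$, this face contains a whole component of $A_Q\cap P$. A given component lies in at most $2^d$ cells, and each cell meets at most $2^d$ cubes of $\mathcal D_j$. Thus
$$n_j(A_Q)\le C\sum_H\#\{H\text{-flats that meet }A_Q\}.$$

Now average over a uniformly random translation of the grid. An axis-parallel cube of side $\rho$ meets $(2^j\rho)^{|H|}$ of the $H$-flats on average. For $|H|\le\kappa$, the inclusion $A_Q\subset\overline Q$ bounds the average count by $2^{m\kappa}$. For $|H|\ge\kappa+1$, covering $A_Q$ by cubes of level $j+m$ bounds it by $2^{-m(\kappa+1)}n_{j+m}(A_Q)$. This proves (5). ∎

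**Proof of Lemma 7.** By (2), we may assume that $\sigma_t>0$ for all $t\le T$. We first show that
$$\sigma(x_s;X_{t-1})\le\tfrac2\eta(\sigma_t+\sigma_s)\qquad(t\le s\le T).\tag{6}$$
Suppose $\|f-\mu_{t-1}\|_k\le(1-\eta)B$. Comparing the scores of $x_s$ and $x_t$ at step $t$, and using (1), gives
$$f(x_s)+\eta B\,\sigma(x_s;X_{t-1})\le f(x_t)+2B\sigma_t.$$
Since $f(x_t)-f(x_s)\le\Delta_f(x_s)\le2B\sigma_s$, we obtain (6).

This covers every $t$ in case (a). In case (b), it covers every step after $y$ has been observed, because then
$$\|f-\mu_{t-1}\|_k^2=\|f\|_k^2-\|\mu_{t-1}\|_k^2\le B^2-y^2\le(1-\eta)^2B^2.$$
At the other steps $\mu_{t-1}=0$, and the selection rule gives $\sigma(x_s;X_{t-1})\le\sigma_t$ directly.

As in the analysis of greedy reduced bases [DeVore et al., 2013], let $L$ be the lower triangular Cholesky factor of the Gram matrix of $X_T$. Then $L_{tt}=\sigma_t$ and $\sum_{i\ge t}L_{si}^2=\sigma^2(x_s;X_{t-1})$. Put $m_t=\min_{i\le t}\sigma_i$. Applying (6) at the step that attains $m_t$ gives $|L_{st}|\le\frac2\eta(m_t+\sigma_s)$ for $t\le s$. Define
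$$\tilde L=\mathrm{diag}(m_s/\sigma_s)\;L\;\mathrm{diag}(1/m_t).$$
This matrix is triangular with unit diagonal. Its entries are at most $4/\eta$ in absolute value, because $m_s\le\min\{\sigma_s,m_t\}$ for $t\le s$.

Write $\tau_1\ge\tau_2\ge\cdots$ for singular values. We have
$$1=\det\tilde L\le(4T/\eta)^n\,\tau_{n+1}(\tilde L)^{T-n},\qquad\tau_{n+1}(\tilde L)\le\tau_{n+1}(L)/m_T.$$
The matrix $L$ has the same singular values as the map $\mathbb R^T\to\mathcal H_k$, $z\mapsto\sum_tz_tk_{x_t}$. Projecting this map onto an $n$-dimensional subspace and bounding the remainder in Hilbert–Schmidt norm gives
$$\tau_{n+1}(L)\le\sqrt T\,w_n.\tag{7}$$
Hence $m_T\le\sqrt T(4T/\eta)^{n/(T-n)}w_n$. Finally, $r_T\le2Bm_T$ by (2). ∎

## 4 Discussion

Our results leave three questions open.

- **Integer smoothness.** For $\nu\in\{1,\dots,d\}$, Theorem 2 loses a logarithm. Part (a) is false at $\nu=d$: on a cube, $\Psi_T(0)\asymp B\ln T$, while the regret is bounded. For integer $\nu<d$, we do not know whether GP-UCB is locally optimal up to a constant.
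- **Instance-wise simple regret.** We do not prove a lower bound matching the second statement of Theorem 1. Convergence to a nondegenerate maximum may be faster than exponential when $\nu>2$.
- **The boundary of the SE ball.** With multiplier exactly $B$, the remainder in (3) depends on the run. Over the closed ball, our uniform constant is $\frac d{d+1}c_d$. We do not know whether this loss is real.

## 5 Conclusion

We identified the local minimax cumulative regret of noise-free Matérn bandits, up to constants for non-integer smoothness on semialgebraic domains. We also found the leading constant in the SE simple regret exponent. GP-UCB attains both without knowing the horizon or the shape of the objective.

## References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
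- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 1980.
- L. Grigori, J. Demmel and H. Xiang. CALU: a communication optimal LU factorization algorithm. *SIAM J. Matrix Anal. Appl.*, 2011.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.
- Y. Lyu, Y. Yuan and I. W. Tsang. Efficient batch black-box optimization with deterministic regret bounds. Preprint, 2019.
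- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297, 2022.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
- E. Vazquez and S. Petit. Preprint, arXiv:2607.29245, 2026.
- Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Y. Zheng, H. Wang, W. Wang and S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling. arXiv:2611.13489, 2026.

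## A Proofs for Section 3

### A.1 Proof of Theorem 1 and Corollary 4

Fix $J\ge1$ and let $I_J=\{t\le T:\Delta_f(x_t)>u_J\}$. For $t\in I_J$, define $j_t<J$ by $u_{j_t+1}<\Delta_f(x_t)\le u_{j_t}$. By (2), $\sigma_t\ge2^{-(j_t+1)\nu}$. A cube of level $j\le j_t$ that contains $x_t$ meets $E_j$. Lemma 5 therefore gives
$$|I_J|\le C\sum_{j<J}N_j.$$
If $T$ exceeds this bound, some query has gap at most $u_J$. This proves the second statement. The first follows from
$$R_T\le\sum_{J\ge1}u_{J-1}|I_J|\le C\sum_{J\ge1}u_{J-1}\sum_{j<J}\min\{T,N_j\}\le C\Psi_T(f).$$

**The case $\nu=d$.** Put $F_j=E_j\setminus E_{j+1}$. By Lemma 5, at most $C\sum_{i\le j}n_i(F_j)$ queries lie in $F_j$. Hence
$$R_T\le CB\sum_{l\ge0}2^{-ld}V_l,\qquad V_l=\sum_{i\ge0}2^{-id}n_i(F_{i+l}).$$
It suffices to show $V_l\le C(l+1)$.

Fix $l$. Then $V_l$ is the total volume of the cubes $Q\in\mathcal D_i$, over all $i\ge0$, that meet $F_{i+l}$. Call such a cube *bad* if its error in (S1) for $\Delta_f$ exceeds $u_{i+l+1}/8$. Level $i$ has at most $\min\{2^{id},C4^{ld}\}$ bad cubes. The total volume of bad cubes is thus at most $C(l+1)$.

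For every other such cube, $\sup_{\overline Q}|p_Q|\ge\frac78u_{i+l+1}$. By equivalence of norms on $\mathcal P$, there is a fixed integer $b\ge3$ such that $|p_Q|$ is at least half this supremum on some descendant $W(Q)\in\mathcal D_{i+b}$. On $W(Q)\cap\mathcal X$ we then have
$$\Delta_f\ge\tfrac5{16}u_{i+l+1}>u_{i+l+3}.$$
So no cube of level $i'\ge i+b$ inside $W(Q)$ meets $F_{i'+l}$. As in Liu [2027, Lemma 7], each point therefore lies in at most $b$ of the sets $W(Q)$. The cubes that are not bad have total volume at most $b2^{bd}$. ∎

**Proof of Corollary 4.** For $d_*>0$, split the sum defining $\Psi_T$ where $2^{jd_*}$ reaches $T$, and sum the two geometric series. For $d_*=0$, the sum is bounded. The simple regret bounds follow because $\sum_{j<J}N_j$ is $O(2^{Jd_*})$ for $d_*>0$ and $O(J)$ for $d_*=0$. With nondegenerate maxima, $E_j$ lies in $|X^*|$ balls of radius $O(2^{-j\nu/2})$. Hence $N_j=O(1+2^{jd(1-\nu/2)})$. ∎

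### A.2 Proof of Theorem 2

By homogeneity, take $B=1$. In this proof, constants may depend on $k$, $\mathcal X$ and $\eta$.

**Step 1: a base function.** Put $f_0=(1-\eta/2)f$ and $b=\lceil1/\nu\rceil$. Since $\Delta_f/2\le\Delta_{f_0}\le\Delta_f$, we have $E_j(f)\subset E_j(f_0)$ for all $j$, and $E_j(f_0)\subset E_{j-b}(f)$ for $j\ge b$. Thus
$$\Psi_T(f)\le\Psi_T(f_0)\le C\Psi_T(f).$$
Below, $E_j$ and $N_j$ refer to $f_0$.

**Step 2: hidden peaks that add little complexity.** Choose $K\ge1$ with $8C_bK^{-\nu}\le\eta/2$, and an integer $j_0\ge0$ with $K2^{-j_0}\le1$. Fix $j\ge j_0$ and $x\in E_j$. Put
$$\rho=K2^{-j},\qquad U_{j,x}=\{z:\|z-x\|_\infty<2\rho\}.$$
Let $y$ maximize $g_0=f_0+2u_j\psi_{x,\rho}$ over $\mathcal X$. Since $g_0(y)\ge g_0(x)\ge\max f_0+u_j$, we have $\|y-x\|_\infty<\rho$. Sharpen this maximum by setting
$$g=g_{j,x}=g_0+\sum_{i\ge0}\frac{u_{j+i}}{(i+1)^2}\,\psi_{y,2^{-i}\rho}.$$
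By (S2), $\|g-f_0\|_k\le8C_bK^{-\nu}\le\eta/2$. So $\|g\|_k\le1$ and $\|g-f\|_k\le\eta$. The point $y$ maximizes $g_0$ and every added term. It follows that
$$g=f_0\ \text{ and }\ \Delta_g\ge\Delta_{f_0}+u_j\qquad\text{outside }U_{j,x},\tag{8}$$
$$\Delta_g(z)\ge u_{j+i}/(i+1)^2\qquad\text{if }\|z-y\|_\infty\ge2^{-i}\rho.\tag{9}$$

For $i\le j$, (8) gives $N_i(g)\le N_i+C$. For $l\ge1$, let $b_l$ be the least integer with $2^{b_l\nu}>(l+1)^2$. Then $E_{j+l}(g)$ lies in a cube of half-side $2^{b_l-l}\rho$. This follows from (9) with $i=l-b_l$ when $l\ge b_l$, and from (8) when $l<b_l$. Hence $N_{j+l}(g)\le C(l+1)^{2d/\nu}$.

Summing over levels gives $\Psi_T(g)\le\Psi_T(f_0)+C$ for all $T$. Since $\Psi_T(f)\ge1$, we can fix $C_0$ so that $\mathcal G(f)$ contains $f_0$ and every $g_{j,x}$.

**Step 3: every algorithm must cover the near-optimal sets.** Fix $T$ and an algorithm, and put
$$M=1+\sup_{g\in\mathcal G(f)}\mathbb E\,R_T(g).$$
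Let $z_1,\dots,z_T$ be its random queries on $f_0$, and let $Z_s=\{z_1,\dots,z_s\}$.

Suppose $j\ge j_0$, $x\in E_j$, $s\le T$ and $su_j\ge2M$. Run the algorithm on $f_0$ and on $g_{j,x}$ with the same random seed. If $Z_s$ misses $U_{j,x}$, then by (8) the runs agree for $s$ steps, and the second has regret at least $su_j$. This event therefore has probability at most $1/2$.

Choose one $x\in E_j$ in each of the $N_j$ cubes that meet $E_j$. Any cube of $\mathcal D_j$ meets at most $(4K+3)^d$ of the corresponding sets $U_{j,x}$. With $C_2=2(4K+3)^d$, we obtain
$$N_j\le C_2\,\mathbb E\,n_j(Z_s).\tag{10}$$

Let $J$ be the largest integer, possibly negative, with $Tu_J\ge2M$. Put $\phi_j=2^{-j\nu}N_j$ and $S=\sum_{0\le j\le J}\phi_j$. Since $Tu_{J+1}<2M$,
$$\Psi_T(f_0)\le S+CM.\tag{11}$$
For $j_0\le j\le J$, apply (10) with $s=\lceil2M/u_j\rceil\le T$ and use $n_j(Z_s)\le s$. For $j<j_0$, use $N_j\le2^{jd}$. These give
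$$\phi_j\le CM\qquad(0\le j\le J).\tag{12}$$
Since $M\ge1$, we have $2^{J\nu}\le T$. So (11) and (12) prove part (b).

**Step 4: summing over scales.** If $\nu>d$, then $\Psi_T(f)\le C$ and part (a) is immediate. Otherwise $\nu$ is not an integer. Put $\kappa=\lfloor\nu\rfloor$, so that $\kappa<\nu<\kappa+1$. Fix an integer $m\ge1$ with
$$C_1C_2\max\{2^{-m(\nu-\kappa)},\,2^{-m(\kappa+1-\nu)}\}\le\tfrac14.$$

Let $W_i=\mathbb E\,\#\{t\le T:\Delta_{f_0}(z_t)>u_i\}$. Summing a geometric series for each query gives
$$\sum_{i\ge0}u_iW_i\le\frac{\mathbb E\,R_T(f_0)}{1-2^{-\nu}}\le CM.\tag{13}$$
Each query lies in $E_{j+m+1}$ or has gap larger than $u_{j+m+1}$. Thus (10) with $s=T$ gives
$$N_j\le C_2\big[n_j(E_{j+m+1})+W_{j+m+1}\big]\qquad(j_0\le j\le J).$$
Apply Lemma 6 and multiply by $2^{-j\nu}$. For $\max\{j_0,m\}\le j\le J-m$, we obtain
$$\phi_j\le\tfrac14\phi_{j-m}+\tfrac14\phi_{j+m}+C2^{-j\nu}+Cu_{j+m+1}W_{j+m+1}.$$
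Sum over these $j$ and use (13). At most $j_0+2m$ other indices occur in $S$, and each is controlled by (12). Hence $S\le S/2+CM$. As $S$ is finite, $S\le CM$, and (11) proves part (a). ∎

### A.3 Proof of Theorem 3

Put $\omega(x)=\exp(-\|x\|_2^2/2\ell^2)$. The functions
$$e_\alpha(x)=\frac{\omega(x)\,x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},$$
indexed by multi-indices $\alpha$, form an orthonormal basis of the SE RKHS on $\mathbb R^d$ [Steinwart et al., 2006]. Restriction to $\mathcal X$ does not increase norms.

**Upper bounds.** We have $k_x=\sum_\alpha e_\alpha(x)e_\alpha$. With $\lambda=\|x\|_2^2/\ell^2\le d/\ell^2$,
$$\sum_{|\alpha|\ge q}e_\alpha(x)^2=e^{-\lambda}\sum_{i\ge q}\frac{\lambda^i}{i!}\le\frac{\lambda^q}{q!}.$$
For $n\ge1$, take the largest $q$ with $\binom{q-1+d}{d}\le n$, so that $q=(d!\,n)^{1/d}+O(1)$. Approximating $k_x$ in $\mathrm{span}\{e_\alpha:|\alpha|<q\}$ and using Stirling's formula gives
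$$w_n\le\exp\big(-c_dn^{1/d}\ln n+Cn^{1/d}\big).\tag{14}$$

Since $r_T\le2B$, we may assume that $T$ is large. Apply Lemma 7 with $n=T-\lceil T/\ln T\rceil$. Then
$$\frac n{T-n}\le\ln T,\qquad n^{1/d}\ln n=T^{1/d}\ln T-O(T^{1/d}).$$
As $\ln^2T=O(T^{1/d})$, this proves (3) for both choices of $\eta$.

For the uniform bound in (b), we may again assume that all $\sigma_t$ are positive. By (7),
$$m_T^T\le\det L\le\prod_{n=0}^{T-1}\sqrt T\,w_n.$$
The claim follows from $r_T\le2Bm_T$, $w_0\le1$, (14) and
$$\frac1T\sum_{1\le n<T}n^{1/d}\ln n=\frac d{d+1}T^{1/d}\ln T+O(T^{1/d}).$$

**Lower bound.** Change coordinates and lengthscale so that $\mathcal X=[-1,1]^d$. Let $q$ be the least integer with
$$n:=\binom{q+d}{d}\ge(T+1)\Big(1+\frac1{\ln T}\Big).$$
Then $n=O(T)$ and $q=(d!\,T)^{1/d}(1+O(1/\ln T))$.

Let $\varphi_\alpha$, $|\alpha|\le q$, be the tensor Chebyshev polynomials, normalized to be orthonormal for the product arcsine probability measure $\pi$. On $\mathcal X$ they are bounded by $2^{d/2}$, and their first partial derivatives are bounded by $2^{d/2}q^2$. By the three-term recurrence, the absolute values of the coefficients of each one sum to at most $2^{d/2}3^q$. Therefore
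$$\|\omega\varphi_\alpha\|_k\le H:=2^{d/2}(3\max\{1,\ell\})^q\sqrt{q!},\qquad\ln H=c_dT^{1/d}\ln T+O(T^{1/d}).$$

Draw $\xi\sim\mathcal N(0,I_n)$, independently of the algorithm's seed, and set
$$G=n^{-1/2}\,\omega\sum_{|\alpha|\le q}\xi_\alpha\varphi_\alpha,\qquad f=\frac B{nH}\,G.$$
Since $\|G\|_k\le H\|\xi\|_2$, we have $\|f\|_k\le B$ whenever $\|\xi\|_2\le n$. By Markov's inequality for $e^{\|\xi\|_2^2/4}$, the latter condition fails with probability at most $2^{n/2}e^{-n^2/4}$.

The process $G/\omega$ has pointwise variance at most $2^d$, and its partial derivatives are bounded by $2^{d/2}q^2\|\xi\|_2$. A grid of mesh $1/(q^2\sqrt n)$ has polynomially many points in $T$. The Gaussian maximal inequality on this grid gives
$$\mathbb E\sup_{\mathcal X}|G|\le C\sqrt{\ln T}.\tag{15}$$

Run the algorithm on $f$, extending it arbitrarily to data inconsistent with the norm bound. Condition on its seed, its $T$ observations, and the additional value $f(\hat x_T)$. These values are $T+1$ adaptively chosen linear measurements of $\xi$. By successive Gaussian conditioning, $\xi$ remains Gaussian, and its covariance is an orthogonal projection $\Pi$ with
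$$\operatorname{rank}\Pi\ge n-T-1\ge\frac n{1+\ln T}.$$

Let $v(x)$ be the conditional variance of $G(x)$, and put $\omega_0=\min_{\mathcal X}\omega$. Orthonormality gives
$$\int v\,d\pi\ge\omega_0^2\,\frac{\operatorname{tr}\Pi}{n}\ge\frac{\omega_0^2}{1+\ln T}.$$
Let $z$ be a measurably chosen maximizer of $v$. Conditionally, $G(z)-G(\hat x_T)$ is Gaussian with variance $v(z)\ge\omega_0^2/(1+\ln T)$.

Its conditional mean $\theta$ satisfies $\mathbb E|\theta|\le2\,\mathbb E\sup|G|$. By (15) and Markov's inequality, $|\theta|\le C\sqrt{\ln T}$ with probability at least $1/2$. Consequently,
$$\mathbb P\big(G(z)-G(\hat x_T)\ge1\big)\ge\tfrac12\,\mathbb P\big(\mathcal N(0,1)\ge C\ln T\big)\ge e^{-C\ln^2T}.$$
On this event, $r_T(f)\ge B/(nH)$. Averaging over the draws with $\|\xi\|_2\le n$ yields
$$\sup_{\|f\|_k\le B}\mathbb E\,r_T(f)\ge\frac B{nH}\Big(e^{-C\ln^2T}-2^{n/2}e^{-n^2/4}\Big)\ge B\exp\big(-c_dT^{1/d}\ln T-CT^{1/d}\big)$$
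for all sufficiently large $T$. ∎
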